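\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}

\newcommand{\T}{\mathbf{T}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem 1}

\title{Causal Disentanglement beyond Surrounding Parents\\ via Exponential Family Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels change causal mechanisms without cutting any edges, a latent factor can in general be recovered only up to mixing with its surrounding parents. The identifiability theorem for ICM-VAE claims full disentanglement for exponential family mechanisms, but it fails for Gaussian ones. We show that this failure is exceptional. Fix any causal graph on $n$ factors and any smooth sufficient statistics and natural parameters that satisfy an explicit variability condition. For almost every choice of base measures, the graph and the mechanisms are identifiable, and the factors are identifiable up to permutation and elementwise reparameterization. With one binary label per factor this takes $n+1$ label values, whatever the orders of the true and learned families. With labels that act on all mechanisms in unknown ways it takes $\max(n+1,k+2)$ values for families of order $k$. For the original design with $nk+1$ label values and a given causal order, we prove a necessary and sufficient condition for identifiability and classify the families that violate it.
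\end{abstract}

\section{Introduction}
Causal representation learning seeks to recover causally related factors, and the mechanisms that connect them, from high-dimensional observations \cite{scholkopf}. To intervene on one factor of a learned model, we need each learned coordinate to describe exactly one true factor. A single distribution cannot guarantee this under nonlinear mixing \cite{hp}, so it is common to use auxiliary labels that change the latent mechanisms.

These changes are often \emph{soft}: a mechanism is altered but keeps its parents. Soft changes leave a well-known ambiguity. A parent $j$ of node $i$ is a \emph{surrounding parent} if it is also a parent of every child of $i$. In that case $z_i$ can be replaced by a function of $(z_i,z_j)$ without changing the graph or the pattern of changes. Every graph with an edge is affected, since all parents of a sink surround it.

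Komanduri et al.\ \cite{icm} proposed ICM-VAE, whose mechanisms are conditional exponential families of order $k$. Their Theorem 1 asserts elementwise identifiability from $nk+1$ label values, and its proof takes the graph to be known or correctly learned. The assertion is false for Gaussian mechanisms (Appendix~\ref{app:counter}). We show that its conclusion nevertheless holds for almost all base measures, with fewer labels and an unknown graph. The reason is that mixing two factors nearly always takes a model out of the class of finite-order exponential families.

\paragraph{Related Work.}
The label-supervised setting and the count $nk+1$ come from iVAE \cite{ivae}. Surrounded nodes were introduced by Var{\i}c{\i} et al.\ \cite{varici23}. Jin and Syrgkanis \cite{jin} identified nonparametric models up to surrounding parents from groups of single-node soft interventions, and showed that the ambiguity is unavoidable in their model classes. For general environments, Zhang et al.\ \cite{zhang} recovered the moral graph. The closest result to ours is by Ng et al.\ \cite{ng}, who treat additive Gaussian and heteroscedastic noise. Using faithfulness and sparsity, they recover the graph, and the factors up to surrounding parents, from a number of environments that is cubic in $n$ for dense graphs. Acart\"urk et al.\ \cite{block} use a first-order rank condition similar to ours to identify a block of factors.

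Elementwise guarantees under nonlinear mixing rely on stronger changes or data. Examples are two hard interventions per node \cite{vk,varici24}, an environment for each node in which its parents have no influence \cite{liu}, and paired observations of the same unit, for which logarithmically many environments suffice \cite{log}. We need none of these. In exchange we keep the exponential family model of \cite{icm}, so our results do not subsume the nonparametric or Gaussian ones. Table~\ref{tab} summarizes the comparison.

We borrow several ideas. Hoyer et al.\ \cite{hoyer} proved generic identifiability by showing that exceptional densities solve a differential equation. Sinks are removed one at a time in \cite{rolland,ng}. Xi and Bloem-Reddy \cite{xi} describe indeterminacies as transport maps between priors. Exponential family mechanisms for observed variables are studied in \cite{bodik}. The study of exponential families invariant under a group goes back to Dynkin, Lindley and Ferguson; see \cite{ferguson,borges}.

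\paragraph{Contributions.}
(1) We prove that, for almost all base measures, soft changes identify the graph, the mechanisms and every individual factor, without assuming faithfulness or sparsity. (2) We reduce the number of label values from $nk+1$ to $n+1$ for node-wise labels and to $\max(n+1,k+2)$ for general labels. Fewer than $n$ never suffice. (3) For the design with $nk+1$ labels, we determine exactly which exponential families give identifiability.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Mechanisms & Changes & Factors identified\\
\midrule
\cite{vk,varici24} & nonparametric & two hard interventions per node & elementwise\\
\cite{liu} & additive noise & must remove each node's parents & elementwise\\
\cite{jin} & nonparametric & soft, single-node & up to surrounding parents\\
\cite{ng} & additive Gaussian or heteroscedastic & soft, general & up to surrounding parents\\
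Theorem~\ref{thm1} & generic exponential families & soft, single-node or general & elementwise\\
\bottomrule
\end{tabular}
\caption{Identifiability from unpaired data under nonlinear mixing.}
\label{tab}
\end{table}

\section{Preliminaries}
The factors $z$ take values in a product $\Z=\Z_1\times\dots\times\Z_n$ of open intervals. Given a label $u\in\U$, they have density $p(z|u)$, and we observe $x=g(z)+\xi$. The decoder $g$ is a $C^1$ diffeomorphism onto a data manifold $\mathcal X\subset\R^d$. The noise $\xi$ is independent of $(z,u)$, and its characteristic function is nonzero almost everywhere. This includes $\xi=0$. Smooth means $C^\infty$.

\subsection{Identifiability}
We write $\theta$ for the true model and $\hat\theta$ for a learned one, and mark all parts of the latter with hats.

\begin{definition}[Equivalence]
Two models with the same data manifold and noise law are \textbf{equivalent} if they give the same law of $x$ for every $u\in\U$. Their factors are related by $\hat z=\hat g^{-1}(g(z))$.
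\end{definition}

If both decoders have closed images, the data manifolds agree automatically, because each is the support of the noiseless law.

\subsection{Structural Causal Model}
Let $G$ be a directed acyclic graph with parent sets $\pa_i$. All models in this paper have a causally factorized prior $p(z|u)=\prod_i p_i(z_i|z_{\pa_i},u)$ with
\begin{equation}\label{prior}
p_i(z_i|z_{\pa_i},u)=h_i(z_i)\exp\big(\langle\lam_i(z_{\pa_i},u),\T_i(z_i)\rangle-\psi_i(\lam_i(z_{\pa_i},u))\big),
\end{equation}
where $\psi_i(\eta)=\log\int h_ie^{\langle\eta,\T_i\rangle}dz_i$. The base measure $h_i$ is smooth and positive, and we put $H_i=\log h_i$. The statistic $\T_i:\Z_i\to\R^{k_i}$ is smooth and minimal, meaning that its components and the constant $1$ are linearly independent. We call $k_i$ the \emph{order}. The natural parameter $\lam_i(\cdot,u)$ is smooth and takes values in the interior of $\{\psi_i<\infty\}$. Idle edges are omitted from $G$, so $\lam_i$ depends on each parent for at least one label.

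This is the prior of \cite{icm} with statistics that depend on $z_i$ alone, as does their choice $\T_i=(z_i,z_i^2)$. A set $A$ of nodes is \emph{ancestral} if it contains the parents of its members. In that case $p(z_A|u)=\prod_{i\in A}p_i$.

\section{Causal Mechanism Equivalence}
Following \cite{icm}, we ask for the mechanisms to be recovered together with the factors.

\begin{definition}[Causal Disentanglement]
A model $\hat\theta$ equivalent to $\theta$ is \textbf{causally disentangled} if, after renumbering its nodes,
\begin{enumerate}
\item $\hat z_i=\phi_i(z_i)$ for diffeomorphisms $\phi_i:\Z_i\to\hat\Z_i$;
\item $\hat G=G$;
\item $p_i(z_i|z_{\pa_i},u)=\hat p_i(\hat z_i|\hat z_{\pa_i},u)\,|\phi_i'(z_i)|$ for all $i$, $z$ and $u$.
\end{enumerate}
\end{definition}

Suppose the values of $\lam_i$ and of $\hat\lam_i$ affinely span their parameter spaces. Taking differences of logarithms in condition 3 then gives $\T_i=M_i\,\hat\T_i\circ\phi_i+b_i$ and $\hat\lam_i=M_i^{\top}\lam_i+c_i$, with constant vectors $b_i,c_i$ and a constant invertible matrix $M_i$. This is the best possible statement about parameters, since such affine changes can be made without altering the prior.

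\section{Proposed Framework}
We consider two ways of choosing the exponential families. Neither restricts the decoder or the graph.

\subsection{Generic Base Measures}
Fix arbitrary reference base measures $h_i^0$. Let $\varphi_1,\varphi_2,\dots$ list the functions $1$, $\cos qs$ and $\sin qs$ for positive rational $q$, and let $q_r$ be the frequency of $\varphi_r$. Fix any $\sigma_r>0$ with $\sum_r\sigma_r(1+q_r)^N<\infty$ for all $N$. Set
\begin{equation}\label{random}
h_i=h_i^0\,e^{\zeta_i},\qquad \zeta_i=\sum_r\sigma_r\,\omega_{ir}\,\varphi_r,
\end{equation}
where the $\omega_{ir}$ are independent and uniform on $[-1,1]$. ``Almost every base measure'' refers to this law. The perturbation is smooth and bounded, so it does not change the natural parameter spaces. It can be arbitrarily small, and it is real analytic if, for instance, $\sigma_r=\epsilon2^{-r}e^{-q_r^2}$. The graph, the statistics and the natural parameters are not randomized, and the learner is not told $h_i^0$ or $\zeta_i$.

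\subsection{Rigid Families}
To decide identifiability for one specified family, we use its symmetries. Consider a family $(h,\T)$ on an interval, where $\T$ is an embedding, that is, a diffeomorphism onto its image. Let $H=\log h$, and let $V$ be the span of $1$ and the components of $\T$.

\begin{definition}[Rigidity]
A \textbf{symmetry} is a smooth diffeomorphism $\gamma$ of the interval such that
\begin{equation}\label{sym}
V\circ\gamma=V\qquad\text{and}\qquad H\circ\gamma+\log|\gamma'|-H\in V .
\end{equation}
The family is \textbf{rigid} if it has no nontrivial smooth flow $(\gamma_\tau)_{\tau\in\R}$ of symmetries.
\end{definition}

Condition \eqref{sym} says that $\gamma$ transports the family onto itself.

\section{Identifiability Analysis}
Our variability conditions involve one scalar per node,
\[
\rho_i(z,u)=\langle\lam_i(z_{\pa_i},u),\T_i'(z_i)\rangle .
\]
It does not depend on the base measures.

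\begin{theorem}[Generic Causal Disentanglement]\label{thm1}
Fix $G$, $\T$, $\lam$ and $h^0$, and draw the base measures according to \eqref{random}. Assume the following.
\begin{enumerate}
\item \textbf{[Sufficient Variability]} There are labels $u_0,\dots,u_m$ such that the $m\times n$ matrix
\[
L(z)=\big[\rho_i(z,u_\ell)-\rho_i(z,u_0)\big]_{\ell,i}
\]
has rank $n$ on a dense subset of $\Z$.
\item One of two designs is used.
\begin{enumerate}
\item \textbf{[Node-wise Labels]} $\U$ consists of the zero vector and the $n$ unit vectors, and $\lam_i$ depends on $u$ only through its $i$th entry $u^i$. A learned model is \textbf{admissible} if it has this last property for some numbering of its nodes. Its orders are arbitrary.
\item \textbf{[General Labels]} All orders equal $k$. For every edge $j\to c$ there are a point $z$ and $k+2$ labels $u$ for which the vectors $(\lam_j(z_{\pa_j},u),\rho_c(z,u))\in\R^{k+1}$ are affinely independent and $\partial\rho_c(z,u)/\partial z_j\ne0$. A learned model is \textbf{admissible} if its orders are at most $k$.
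\end{enumerate}
\end{enumerate}
Then, with probability one, for every decoder $g$, every admissible model equivalent to $\theta$ is causally disentangled.
\end{theorem}

The learned graph and base measures are arbitrary, and no variability or genericity is asked of the learned model. Assumption 1 follows if the $\T_i$ are embeddings and the $nk\times nk$ matrix of differences $\lam(z,u_\ell)-\lam(z,u_0)$ is invertible for every $z$. However, it can already hold with $m=n$. The labels in 2(b) may overlap with those in Assumption 1, so that design can be realized with $\max(n+1,k+2)$ labels. The count $n+1$ is at most one more than necessary.

\begin{proposition}[Lower Bound]\label{lower}
Let $n\ge2$ and $|\U|\le n-1$. Every model has an equivalent model with the same prior that is not causally disentangled.
\end{proposition}

Classical families may lie in the exceptional null set of Theorem~\ref{thm1}. The next result decides identifiability for each given family, in a node-wise design with $nk+1$ labels.

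\begin{theorem}[Exact Criterion]\label{thm2}
Let $\U$ consist of the vectors in $\{0,\dots,k\}^n$ with at most one nonzero entry. Call a model \textbf{regular} if the following hold.
\begin{enumerate}
\item Every edge $j\to i$ has $j<i$, and $\lam_i$ depends on $u$ only through $u^i$.
\item Every $\T_i$ is an embedding into $\R^k$.
\item \textbf{[Sufficient Variability]} The matrix $B_i(z_{\pa_i})$ with columns $\lam_i(z_{\pa_i},a)-\lam_i(z_{\pa_i},0)$, $1\le a\le k$, is invertible for all $i$ and $z_{\pa_i}$.
\end{enumerate}
Let $\theta$ be regular. All regular models equivalent to $\theta$ are causally disentangled if and only if the families at nodes $2,\dots,n$ are rigid. If a node with a non-rigid family has a surrounding parent, disentanglement fails even among regular models with $\hat G=G$.
\end{theorem}

\begin{proposition}[Non-rigid Families]\label{classify}
A family whose statistic is an embedding is non-rigid if and only if, in some smooth coordinate $t$ ranging over all of $\R$, one of the following holds:
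\begin{enumerate}
\item $V$ is closed under $d/dt$, and $H'\in V$;
\item $V$ is spanned by monomials in $t$, and $H\in V$.
\end{enumerate}
Here $H$ is the log-density of the base measure in the coordinate $t$.
\end{proposition}

Case 1 is the classical description of exponential location families \cite{ferguson}. The proof of Theorem~\ref{thm1} is in Appendix~\ref{app:one}, and the remaining proofs are in Appendices~\ref{app:two} and~\ref{app:props}.

\section{Examples}
\paragraph{Shifts of Unknown Nodes.}
Let $\T_i(z_i)=z_i$ and $\lam_i=\sum_{j\in\pa_i}w_{ij}z_j+b_i(u)$ with nonzero weights. Assumptions 1 and 2(b) hold whenever $b(u_0),\dots,b(u_n)\in\R^n$ are affinely independent. With Gaussian base measures, every invertible linear change of $z$ gives an equivalent model. After an arbitrarily small perturbation \eqref{random}, the graph and all factors are almost surely identifiable, although no label changes any edge weight.

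\paragraph{Affine Label Maps.}
ICM-VAE uses maps of the form $\lam_i=\exp(c_i(z_{\pa_i}))\,u^i+d_i(z_{\pa_i})$. With $\T_i(z_i)=z_i$ and design 2(a), $L$ is diagonal with entries $e^{c_i}$. Theorem~\ref{thm1} therefore applies to all smooth $c_i$ and $d_i$.

\paragraph{Classical Families.}
For $k=1$, case 1 of Proposition~\ref{classify} gives $V=\mathrm{span}(1,t)$ or $V=\mathrm{span}(1,e^{at})$. Case 2 forces $V=\mathrm{span}(1,t)$ and cannot be normalized. Up to a change of coordinate, the non-rigid families are thus the normal with fixed variance and the gamma with fixed shape, in agreement with \cite{borges}. The two-parameter normal and gamma families are also non-rigid.

If $\T$ has finite limits at both ends of the interval, neither case can occur. Hence normal families truncated to a bounded interval are rigid. The beta family, with $\T=(\log z,\log(1-z))$, is rigid as well. Indeed, the generator $X$ of a flow of symmetries would satisfy $X=zv_1=(1-z)v_2$ with $v_1,v_2\in V$. This forces $X=0$, because $1$, $\log z$ and $\log(1-z)$ are linearly independent over the rational functions. Beta mechanisms occur in the CausalCircuit data used in \cite{icm}.

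\section{Conclusion}
Within exponential family mechanisms, the ambiguity of surrounding parents disappears for almost all base measures, and soft changes then identify the whole causal model. In the regular design it is present exactly when a relevant family has a continuous symmetry. Our results concern exact distributions, scalar factors and smooth mechanisms. They give no finite-sample rates, and we expect recovery to be ill-conditioned near Gaussian families. Whether $n$ labels can replace $n+1$ for some models remains open.

\appendix
\section*{Appendices}
\section{Theory}
\subsection{Restatement and Proof of Theorem 1}\label{app:one}

We begin with two definitions and three lemmas. The first lemma lets us test a genericity condition on discrete base measures.

\begin{definition}[Moment Functional]
Consider integrals $\int f\,h_i\,dz_i$, where $f$ is a fixed continuous function with $\int|f|\,h_i^0\,dz_i<\infty$. A \textbf{moment functional} is a polynomial in finitely many such integrals, and in the reciprocals and logarithms of those with $f>0$.
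\end{definition}

The values and derivatives of $\psi_i$ at fixed interior points are moment functionals.

\begin{lemma}\label{atoms}
Suppose a moment functional $\Delta$ is nonzero when each $h_i\,dz_i$ is replaced by some nonzero, finitely supported positive measure on $\Z_i$. Then $\Delta\neq0$ almost surely under \eqref{random}.
\end{lemma}

\begin{proof}
Regard $\Delta$ as a function of bounded continuous $\zeta=(\zeta_i)_i$. Let $m_{i,t}$ be continuous, compactly supported mollifications of the given measures, with widths tending to zero as $t\to\infty$. The functions $\log(1/t+m_{i,t}/h_i^0)$ are bounded and continuous, and their integrals $\int f\,(h_i^0/t+m_{i,t})$ converge to the discrete ones. Hence $\Delta(\zeta^*)\ne0$ for some bounded continuous $\zeta^*$.

Take any realization $\zeta$. Each $\zeta_i^*-\zeta_i$ is a pointwise limit of uniformly bounded finite combinations of the $\varphi_r$. To see this, cut it off outside a large compact subinterval, extend it with period $2\pi N$ for a large integer $N$, and apply the Weierstrass theorem. By dominated convergence, there is a finite set $M$ of indices $(i,r)$ such that $\Delta$ is not identically zero as $\omega_M$ ranges over $\R^M$ with the other coefficients fixed.

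As a function of $\omega_M$, $\Delta$ is real analytic, so it either vanishes identically or has a null zero set. By Fubini's theorem, for each fixed $M$ it has probability zero that $\Delta(\zeta)=0$ while $\Delta$ is not identically zero in $\omega_M$. These countably many events cover $\{\Delta=0\}$.
\end{proof}

Next we describe the functions that can be built locally from the rest of the model.

\begin{definition}[Tame Function]
Let $\J$ be the smallest set of real formal power series, each in finitely many variables, with the following properties. It contains all polynomials. It contains the Taylor series, at every interior point of their domains, of the \textbf{generators}: $1/s$, the $\psi_i$, and the components of $\T_i$ and of $\lam_i(\cdot,u_\ell)$ for $0\le\ell\le m$. It is closed under
\begin{enumerate}
\item partial differentiation;
\item substitution $P(Q_1-Q_1(0),\dots,Q_N-Q_N(0))$;
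\item taking components of the compositional inverse of $Q-Q(0)$, for a tuple $Q$ with invertible linear part;
\item taking components of the unique formal solution of $\mu'=Q(\mu)$, $\mu(0)=0$, for a tuple $Q$.
\end{enumerate}
A smooth function on an open set is \textbf{tame} if its Taylor series at every point is in $\J$.
\end{definition}

Tame functions are closed under arithmetic with nonvanishing denominators, differentiation, composition and local inversion. The set $\J$ is random, because $\psi_i$ depends on $h_i$.

\begin{lemma}\label{wild}
Almost surely, for every $i$ and every $s\in\Z_i$, the Taylor series of $H_i'$ at $s$ is not in $\J$.
\end{lemma}

\begin{proof}
Every element of $\J$ is the value of a finite expression in the four operations. Its leaves are polynomials, or generators expanded at a base point. Treating polynomial coefficients and base points as free parameters $\vartheta\in\R^D$ leaves only countably many expressions. Fix $i$ and one expression with a univariate value, and put $p=D+2$.

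Let $\Xi(\vartheta,\zeta)\in\R^p$ list the formal derivatives of orders $0,\dots,p-1$ of this value at the origin. These are rational functions of finitely many coefficients of the leaves. The denominators are products of the determinants that operation 3 requires to be nonzero. The Taylor coefficients of $\psi_j$ at $\eta$ are smooth functions of the integrals $\int\T_j^\alpha e^{\langle\eta,\T_j\rangle+\zeta_j}h_j^0$, where $\T_j^\alpha$ is a monomial. For interior $\eta$, these integrals are $C^1$ in $(\eta,\zeta_j)$, with the supremum norm on bounded continuous $\zeta_j$. Thus $\Xi$ is defined on an open set and is $C^1$ for that norm.

We must show that almost surely
\[
\Gamma(s,\vartheta,\omega)=\big(H_i^{(a)}(s)\big)_{a=1}^p-\Xi(\vartheta,\zeta)
\]
has no zero $(s,\vartheta)$. At any point of its domain,
\[
\sigma_r^{-1}\,\partial\Gamma/\partial\omega_{ir}=\big(\varphi_r^{(a)}(s)\big)_{a=1}^p-D_{\zeta_i}\Xi[\varphi_r],
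\]
and the last term is bounded uniformly in $r$. If $c\in\R^p$ is orthogonal to all these vectors, combining the sine and cosine of frequency $q$ shows that $\sum_{a=1}^pc_a(\mathrm iq)^a$ is bounded over positive rational $q$. Hence $c=0$. So $\partial\Gamma/\partial\omega_M$ is invertible for some set $M$ of $p$ indices.

Fix $M$ and the coefficients outside $M$. By the implicit function theorem, the zeros at which $\partial\Gamma/\partial\omega_M$ is invertible lie on countably many $C^1$ graphs that express $\omega_M$ in terms of $(s,\vartheta)\in\R^{D+1}$. Their values of $\omega_M$ form a null subset of $\R^{D+2}$. The set of all $\omega$ admitting such a zero is $\sigma$-compact in the product topology, hence measurable, and it is null by Fubini's theorem. A countable union over $M$, $i$ and the expressions finishes the proof.
\end{proof}

The last lemma eliminates a curve that need not be tame. That curve will carry the unknown functions of the learned model.

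\begin{lemma}\label{ode}
Let $f$ be smooth on an open interval $I$. Suppose $f^{(r)}=\Phi_r\circ\beta$ for all $r\ge0$, where $\beta:I\to O\subset\R^N$ is smooth and all $\Phi_r$ are tame on the open set $O$. Then the Taylor series of $f$ at some point is in $\J$.
\end{lemma}

\begin{proof}
Among all such representations of $f$ on subintervals, choose one with $N$ minimal. If $N=0$, then $f$ is constant on that subinterval and we are done.

Suppose a tame function $\chi$ vanishes along the curve $\beta$. Then so does its gradient. Otherwise $\chi$ would be one coordinate of a tame chart near a point of the curve, and restricting the $\Phi_r$ to $\{\chi=0\}$ would reduce $N$. By iteration, all derivatives of $\chi$ vanish along the curve. This remains true after shrinking $I$ and $O$ or making a tame change of coordinates.

Let $d$ be the largest dimension of $\mathrm{span}\{\nabla\Phi_r(\beta(s)):r\ge0\}$ over $s\in I$. Suppose it is attained at $s_0$ by the indices $r_1,\dots,r_d$. Complete $\mu=(\Phi_{r_1},\dots,\Phi_{r_d})$ with coordinate functions to a tame chart $(\mu,\nu)$ near $\beta(s_0)$, and shrink $I$ accordingly. By maximality of $d$, every $\partial_\nu\Phi_r$ vanishes along the curve, and so do all its derivatives. The Taylor series $Q_r\in\J$ of $\Phi_r$ at $\beta(s_0)$ in this chart therefore involves only $\mu$.

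Let $\tilde\mu$ be the Taylor series of $\mu\circ\beta-\mu(\beta(s_0))$ at $s_0$. Since $\mu_a\circ\beta=f^{(r_a)}$, we have $\tilde\mu_a'=Q_{r_a+1}(\tilde\mu)$ for $1\le a\le d$. By operation 4 the components of $\tilde\mu$ are in $\J$. Hence so is $Q_0(\tilde\mu)$, which is the Taylor series of $f$ at $s_0$. For $d=0$ this series is constant.
\end{proof}

\begin{restated}[Generic Causal Disentanglement]
Assume sufficient variability and either design 2(a) or design 2(b). Almost surely under \eqref{random}, for every decoder, every admissible model equivalent to $\theta$ is causally disentangled.
\end{restated}

\noindent\textit{Proof Intuition.}
Let $y$ be a sink of the learned graph and $w$ the other learned factors. The learned log-densities are finite sums of products of a function of $w$ and a function of $y$. If a true factor $z_i$ depended on both $w$ and $y$, this form would force $H_i'$ to solve a tame differential equation, which Lemma~\ref{wild} excludes. So $y$ corresponds to a single true factor. We show that this factor is a true sink, remove it from both models, and repeat.

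\begin{proof}
Steps 1 and 2 establish almost sure properties of the true prior alone. Steps 3 to 5 are deterministic. For a nonempty ancestral set $A$ write
\[
\log p(z_A|u)=\sum_{i\in A}H_i(z_i)+\Lambda_A(z_A,u),\qquad
\Lambda_A=\sum_{i\in A}\big(\langle\lam_i,\T_i\rangle-\psi_i(\lam_i)\big).
\]
The functions $\Lambda_A(\cdot,u_\ell)$ are tame, and so is the vector of log-ratios
\[
R_A=\big(\Lambda_A(\cdot,u_\ell)-\Lambda_A(\cdot,u_0)\big)_{\ell=1}^m .
\]

\textbf{Step 1 (Rank of the Log-Ratios).}
We show that almost surely every $DR_A$ has rank $|A|$ on a dense set. For $i\in A$,
\[
\partial_i\Lambda_A=\rho_i+\sum_{c\in A}\big\langle\partial_i\lam_c,\ \T_c(z_c)-\nabla\psi_c(\lam_c)\big\rangle .
\]
Let $L(z^*)$ have rank $n$. If each $h_c$ is replaced by the point mass at $z_c^*$, then $\nabla\psi_c\equiv\T_c(z_c^*)$. The matrix $DR_A(z_A^*)$ then consists of the columns of $L(z^*)$ indexed by $A$, so its Gram determinant is nonzero. Now apply Lemma~\ref{atoms} at a countable dense set of such points $z^*$.

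\medskip
\textbf{Step 2 (Detecting Non-sinks).}
Let $j\in A$ have a child $c\in A$. We show that the following holds almost surely in the respective design.
\begin{enumerate}
\item[(a)] Extend the prior to all $u\in\{0,1\}^n$ by \eqref{prior}. For some values of the other entries of $u$, the law of $z_{A\setminus j}$ changes with $u^j$.
\item[(b)] For some fixed $z_{A\setminus j}$, the constant $1$ and the functions $z_j\mapsto\log p(z_A|u)-\log p(z_A|u')$, for $u,u'\in\U$, span a space of dimension at least $k+2$.
\end{enumerate}

\emph{Design (a).} Condition on the coefficients of all nodes other than $j$. Choose the other entries of $u$ so that $p_c$ depends on $z_j$, and put $q(z_A)=\prod_{i\in A\setminus j}p_i$. For fixed $z_j$, the factors of $q$ can be recovered from $q$ by integrating out variables in reverse topological order. Hence $q$ depends on $z_j$. By Assumption 1, there is an open box on which both $\partial_jq$ and $\rho_j(\cdot,1)-\rho_j(\cdot,0)$ are nonzero.

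The two marginal densities of $z_{A\setminus j}$ are
\[
I_v=\int q\;p_j(z_j|z_{\pa_j},v)\,dz_j,\qquad v=0,1 .
\]
They are finite for almost every $z_{A\setminus j}$, and finiteness does not depend on the bounded function $\zeta_j$. Fix such a point in the projection of the box. Then $I_1-I_0$ is a moment functional of $h_j$. Replace $h_j$ by $\delta_a+\delta_b$, where $a\ne b$ lie in the $j$th side of the box. We get
\[
I_1-I_0=(q|_{z_j=b}-q|_{z_j=a})(\pi_1-\pi_0),\qquad \log\frac{\pi_v}{1-\pi_v}=\int_a^b\rho_j(z,v)\,dz_j .
\]
Both factors are nonzero. By Lemma~\ref{atoms} and Fubini's theorem, almost surely $I_1\ne I_0$ on a set of positive measure.

\emph{Design (b).} Let $z^*$ and $v_0,\dots,v_{k+1}$ be the point and labels given for the edge $j\to c$. Put $z_j=s$ and fix all other coordinates at $z^*$. Up to $H_j(s)$ and a term constant in $s$, the function $\log p(z_A|v_\ell)$ equals
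\[
f_\ell(s)=\langle\eta_\ell,\T_j(s)\rangle+\sum_{i\in A:\ j\in\pa_i}\big(\langle\lam_i,\T_i(z_i^*)\rangle-\psi_i(\lam_i)\big).
\]
Here $\eta_\ell=\lam_j(z^*_{\pa_j},v_\ell)$, and each $\lam_i$ is evaluated at $z_j=s$ and $u=v_\ell$. It suffices to find points $s_0,\dots,s_{k+1}$ for which the moment functional
\[
\Delta=\det\big[f_\ell(s_r)-f_0(s_r)-f_\ell(s_0)+f_0(s_0)\big]_{\ell,r=1}^{k+1}
\]
satisfies the hypothesis of Lemma~\ref{atoms}.

Let $a=z_c^*$ and $\alpha_\ell(s)=\langle\lam_c,\T_c(b)-\T_c(a)\rangle$. As $b\to a$, the quotient $\alpha_\ell/(b-a)$ and its derivative in $s$ converge to $\rho_c$ and $\partial_j\rho_c$. Fix $b\neq a$ close to $a$. Then, for $s$ near $z_j^*$, the vectors $(\eta_\ell,\alpha_\ell(s))$ are affinely independent and every $\alpha_\ell'(s)$ is nonzero. By minimality of $\T_j$, choose $s_0,\dots,s_k$ with $\T_j(s_0),\dots,\T_j(s_k)$ affinely independent. Then choose $s_{k+1}$ near $z_j^*$ so that the sets
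\[
E=\{\alpha_\ell(s_r):0\le\ell\le k+1,\ 0\le r\le k\},\qquad E'=\{\alpha_\ell(s_{k+1}):0\le\ell\le k+1\}
\]
are disjoint.

Replace $h_c$ by $\delta_a+\kappa\delta_b$ with $\kappa>0$, and every other $h_i$ by $\delta_{z_i^*}$. Then
\[
f_\ell(s)=\langle\eta_\ell,\T_j(s)\rangle-Y_{\alpha_\ell(s)},\qquad Y_\alpha=\log(1+\kappa e^\alpha).
\]
So $\Delta$ becomes a polynomial in the $Y_\alpha$, $\alpha\in E\cup E'$. This polynomial is nonzero. Indeed, substituting $Y_\alpha=0$ on $E$ and $Y_\alpha=-\alpha$ on $E'$ gives
\[
f_\ell(s_r)=\big\langle(\eta_\ell,\alpha_\ell(s_{k+1})),\ (\T_j(s_r),\mathbf 1_{r=k+1})\big\rangle .
\]
Both families of vectors are affinely independent in $\R^{k+1}$, so $\Delta$ is then a product of two nonzero determinants.

Finally, the $Y_\alpha$ are algebraically independent as functions of $\kappa$. Analytic continuation around $\kappa=-e^{-\alpha}$ adds $2\pi\mathrm i$ to $Y_\alpha$ and fixes the others. A polynomial relation would therefore vanish on a translate of $(2\pi\mathrm i\mathbb Z)^{E\cup E'}$, and hence identically. So $\Delta\ne0$ for some $\kappa>0$, which proves (b).

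\medskip
From now on, fix base measures for which Lemma~\ref{wild} and Steps 1 and 2 hold for all $A$ and $j$. Let $g$ be any decoder and $\hat\theta$ any admissible equivalent model.

\medskip
\textbf{Step 3 (Equality of Denoised Distributions).}
As in \cite{ivae}, we divide the characteristic function of $x$ by that of $\xi$. The characteristic functions of $g(z)$ and $\hat g(\hat z)$ agree almost everywhere, hence everywhere. So the $C^1$ diffeomorphism $g^{-1}\circ\hat g$ transports $\hat p(\cdot|u)$ to $p(\cdot|u)$ for every $u\in\U$. In design (a) this extends to all $u\in\{0,1\}^n$, because in both models $p(\cdot|u)/p(\cdot|0)$ is a product of the corresponding ratios for unit vectors.

\medskip
\textbf{Step 4 (Separation of a Learned Sink).}
Let $A$ and $\hat A$ be ancestral in $G$ and $\hat G$, with $|A|=|\hat A|\ge2$. Suppose a $C^1$ diffeomorphism $F:\hat\Z_{\hat A}\to\Z_A$ transports the learned marginals to the true ones for every label. Write $\hat z_{\hat A}=(w,y)$, where $y$ is a sink of $\hat G$ restricted to $\hat A$. We claim that for some $j\in A$,
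\begin{equation}\label{split}
F_j\text{ depends only on }y,\qquad F_{A\setminus j}\text{ depends only on }w .
\end{equation}

Put $S_\ell(w,y)=\log\hat p(w,y|u_\ell)$. By \eqref{prior}, each $S_\ell$ is a finite sum of products of a smooth function of $w$ and a smooth function of $y$. Collect these functions for $0\le\ell\le m$, together with their derivatives up to order two, into vectors $\alpha(w)$ and $\beta(y)$. The change of variables formula gives
\begin{align}
R_A\circ F&=(S_\ell-S_0)_{\ell=1}^m,\label{ratio}\\
\sum_{i\in A}H_i\circ F_i&=S_0-\Lambda_A(F,u_0)-\log|\det DF| .\label{base}
\end{align}

Suppose that $\partial_yF_i\cdot\partial_{w_c}F_i\neq0$ somewhere, for some $i$ and $c$. This is an open condition. By Step 1, it holds at a point $(w^0,y^0)$ such that some $|A|$ components of $R_A$ form a chart near $F(w^0,y^0)$. The inverse of this chart is tame. By \eqref{ratio}, $F$ is smooth near $(w^0,y^0)$, and $F$, $DF$ and $D^2F$ are tame functions of $(\alpha(w),\beta(y))$.

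Differentiate \eqref{base} and multiply by $(DF)^{-1}$. The left side becomes $(H_{i'}'\circ F_{i'})_{i'\in A}$. The derivative of $\log|\det DF|$ is rational in $DF$ and $D^2F$, so the right side is again a tame function of $(\alpha,\beta)$. Thus there are tame functions $\Psi,\Phi$ near $(\alpha(w^0),\beta(y^0))$ with
\[
F_i(w,y)=\Psi(\alpha(w),\beta(y)),\qquad H_i'(F_i(w,y))=\Phi(\alpha(w),\beta(y)).
\]
Choose a neighborhood $W\times O$ of $(w^0,\beta(y^0))$ on which $\partial_{w_c}[\Psi(\alpha(w),b)]\ne0$. On it define
\[
\chi_0(w,b)=\Phi(\alpha(w),b),\qquad
\chi_{r+1}(w,b)=\frac{\partial_{w_c}\chi_r(w,b)}{\partial_{w_c}[\Psi(\alpha(w),b)]}.
\]
By the chain rule, $H_i^{(r+1)}(F_i(w,y))=\chi_r(w,\beta(y))$ for every $r\ge0$. Each $\chi_r(w^0,\cdot)$ is tame on $O$, because the derivatives of $\alpha$ enter it only through their values at $w^0$, which are constants. Since $\partial_yF_i\ne0$, we can reparameterize $\beta$ by $s=F_i(w^0,y)$. Lemma~\ref{ode} now puts a Taylor series of $H_i'$ in $\J$, contradicting Lemma~\ref{wild}.

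Hence, at every point, a row of $DF$ with a nonzero entry in the $y$ column has no other nonzero entry. As $DF$ is invertible, there is exactly one such row. The open sets $\{\partial_yF_i\ne0\}$ thus partition the connected domain, so one of them is the whole domain. This proves \eqref{split}. Since $F$ is a diffeomorphism between product sets, $F_j$ and $F_{A\setminus j}$ are diffeomorphisms. Integrating out $y$ shows that $F_{A\setminus j}$ transports $\hat p(w|u)$ to $p(z_{A\setminus j}|u)$ for every label.

\medskip
\textbf{Step 5 (Causal Mechanism Equivalence).}
We show that the node $j$ in \eqref{split} has no child in $A$.

In design (b), fix $w$. Every learned log-ratio is an affine function of the statistic of $y$, which has at most $k$ components. By \eqref{split}, the space in Step 2(b) has dimension at most $k+1$ for every $z_{A\setminus j}$. So $j$ has no child in $A$.

In design (a), number the learned nodes by their labels and assume inductively that $\hat A=A$. The true log-ratio between the $j$th unit label and the zero label depends on $z_j$, by Assumption 1. The learned log-ratio therefore depends on $y$. It involves only $\hat z_j$ and its parents, and $y$ is a sink, so $y=\hat z_j$. Consequently the law of $w$ does not depend on $u^j$, and neither does the law of $z_{A\setminus j}$. By Step 2(a), $j$ has no child in $A$.

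In both designs, removing $z_j$ and $y$ leaves ancestral sets, which in design (a) are again equal. Start from the full node sets and the map of Step 3, and repeat Steps 4 and 5 until one node remains. This shows that $g^{-1}\circ\hat g$ is elementwise up to a permutation. At each stage, dividing the change of variables formula for $A$ by the one for $A\setminus j$ shows that the mechanisms of $z_j$ and $y$ correspond. For the last node, the mechanism is its marginal. The parents of a node are exactly the other factors on which its mechanism depends, so the graphs agree.
\end{proof}

\subsection{Proof of Theorem 2}\label{app:two}

\begin{lemma}\label{flow}
Let $\T$ be an embedding. Let $\gamma_s$, for $s$ near $0$, be a smooth family of symmetries with $\gamma_0=\mathrm{id}$ and $X=\partial_s\gamma_s|_{s=0}\not\equiv0$. Then the family is not rigid.
\end{lemma}

\begin{proof}
Put $\tilde\T=(1,\T)$. By \eqref{sym} and minimality, $\tilde\T\circ\gamma_s=M_s\tilde\T$ for invertible matrices $M_s$ with $M_0=I$. Evaluating at $k+1$ suitable points shows that $M_s$ is smooth in $s$. With $N=\partial_sM_s|_{s=0}$ we have $X\tilde\T'=N\tilde\T$.

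The image $C$ of $\tilde\T$ is an embedded curve, so $\overline C$ and $\overline C\setminus C$ are closed. Each $M_s$ preserves both sets. Hence $e^{\tau N}=\lim_{r\to\infty}(M_{\tau/r})^r$ maps each into itself, for every $\tau\in\R$. Applying this to $\pm\tau$ gives $e^{\tau N}C=C$. Thus $\tilde\gamma_\tau=\tilde\T^{-1}\circ e^{\tau N}\tilde\T$ is a global flow with generator $X$, and it preserves $V$.

Differentiating \eqref{sym} at $s=0$ gives $X'+XH'\in V$. Therefore
\[
\partial_\tau\big(H\circ\tilde\gamma_\tau+\log\tilde\gamma_\tau'\big)=(X'+XH')\circ\tilde\gamma_\tau\in V .
\]
Integrating in $\tau$ shows that each $\tilde\gamma_\tau$ is a symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\textbf{Step 1 (Triangularity).}
Let $\hat\theta$ be regular and equivalent to $\theta$, and put $v=\hat g^{-1}\circ g$. After denoising as before, the log-ratios for the $k$ labels supported on entry $i$ give
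\begin{equation}\label{tri}
B_i(z_{<i})^\top\T_i(z_i)+b_i(z_{<i})=\hat B_i(\hat z_{<i})^\top\hat\T_i(\hat z_i)+\hat b_i(\hat z_{<i})
\end{equation}
with smooth $b_i,\hat b_i$. The matrices are invertible and the statistics are embeddings. By induction, $\hat z_i$ is a smooth function of $z_{\le i}$, and $z_i$ is a smooth function of $\hat z_{\le i}$. So for each $w=z_{<i}$, the map $v_{i,w}=v_i(w,\cdot)$ is a diffeomorphism $\Z_i\to\hat\Z_i$. Comparing the marginals of the first $i$ and the first $i-1$ factors shows that it transports $p_i$ to $\hat p_i$.

\textbf{Step 2 (Sufficiency).}
By \eqref{tri}, $\hat V_i\circ v_{i,w}=V_i$. The transport of $p_i$ to $\hat p_i$ then gives
\[
\hat H_i\circ v_{i,w}+\log|v_{i,w}'|-H_i\in V_i .
\]
Hence $v_{i,w^0}^{-1}\circ v_{i,w}$ is a symmetry for all $w$ and $w^0$. If the family at $i$ is rigid, Lemma~\ref{flow} along lines through $w^0$ shows that $v_i$ does not depend on $w$. For $i=1$ there is no $w$. So rigidity at nodes $2,\dots,n$ makes $v$ elementwise. The mechanisms correspond by Step 1, and therefore the graphs agree.

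\textbf{Step 3 (Necessity).}
Let $(\gamma_\tau)$ be a nontrivial flow of symmetries at a node $i\ge2$, and choose $j<i$ and $\epsilon\ne0$. Define a diffeomorphism $v$ of $\Z$ by $\hat z_i=\gamma_{\epsilon z_j}(z_i)$, leaving the other coordinates unchanged. Put $\hat g=g\circ v^{-1}$.

By \eqref{sym}, $\gamma_\tau$ transports the member of the family with parameter $\eta$ to the member with parameter $M_\tau\eta+c_\tau$, where $M_\tau$ is invertible and $M_\tau,c_\tau$ are smooth in $\tau$. This affine map preserves the natural parameter space, and hence its interior. So $\hat z$ has a prior of the form \eqref{prior} with the same families and
\[
\hat\lam_i=M_{\epsilon z_j}\lam_i+c_{\epsilon z_j},\qquad \hat B_i=M_{\epsilon z_j}B_i .
\]
In the natural parameters of the children of $i$, we substitute $z_i=\gamma_{-\epsilon\hat z_j}(\hat z_i)$. The new model is regular and equivalent to $\theta$. It is not causally disentangled, since $\hat z_i$ depends on both $z_i$ and $z_j$.

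The only edges that can be added go from $j$ to $i$ or to a child of $i$. If $j$ is a surrounding parent, these are already present. For small $\epsilon$ no edge disappears, because $\hat\lam\to\lam$ pointwise as $\epsilon\to0$. Then $\hat G=G$.
\end{proof}

\subsection{Proofs of the Propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{lower}]
We use a measure-preserving flow, as in \cite{hp,buchholz}. The vector of log-ratios against a fixed label $u_0$ has at most $n-2$ components, and it has constant rank on some open set. So there is a chart $t$ in which it does not depend on $t_1$ or $t_2$. Let $\tilde p$ be the density for $u_0$ in this chart, and let $\chi\not\equiv0$ be smooth with compact support in the chart. The vector field
\[
(\partial_2\chi,-\partial_1\chi,0,\dots,0)/\tilde p
\]
preserves the measure $\tilde p\,dt$ and all log-ratios. Its flow therefore preserves every $p(\cdot|u)$.

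For a small nonzero time the flow is a diffeomorphism $F\ne\mathrm{id}$ that equals the identity outside a compact set. Since $n\ge2$, such a map is not elementwise up to a permutation. Take $\hat g=g\circ F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{classify}]
Translations are symmetries in case 1, and dilations are symmetries in case 2. Conversely, let $X\not\equiv0$ generate a flow of symmetries. Then $v\mapsto Xv'$ preserves $V$, and $X'+XH'\in V$. If $X$ has no zero, the flow time is a coordinate $t\in\R$ in which $X=1$. This is case 1.

Suppose $X$ has a zero. Every component of $\{X\ne0\}$ is an orbit. Along it, $(1,\T)$ solves a linear system with constant coefficients, so it is an exponential polynomial in time. An exponential polynomial with a finite limit at $+\infty$ is a constant plus terms whose exponents have negative real part, and likewise at $-\infty$ with positive real part. Since $\T$ is injective, no component has both endpoints inside the interval.

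Some component does have an endpoint $z_0$ inside the interval. Along this orbit $\T$ approaches $\T(z_0)$ exponentially fast. As $\T'(z_0)\ne0$, the orbit approaches $z_0$ exponentially fast, which forces $X'(z_0)\ne0$. So $z_0$ is an isolated zero. The components on its two sides have no other interior endpoint, so it is the only zero.

Rescale time so that $X'(z_0)=1$, and set
\[
t=(z-z_0)\exp\int_{z_0}^z\Big(\frac1{X(s)}-\frac1{s-z_0}\Big)ds .
\]
This is a smooth coordinate in which the generator is $t\,\partial_t$. It ranges over $\R$ because the flow is global.

Every $v\in V$ satisfies $P(t\partial_t)v=0$ for a nonzero polynomial $P$. So the Taylor series of $v$ at $0$ has finitely many terms. Subtracting them leaves a solution that is flat at $0$ and is an exponential polynomial in $\log|t|$ on each side. Such a solution is zero. Thus $V$ consists of polynomials, and invariance under $t\partial_t$ gives a basis of monomials. Finally, $1+tH'\in V$ implies $H\in V$. This is case 2.
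\end{proof}

\subsection{Sufficient Variability Alone Cannot Guarantee Causal Disentanglement}\label{app:counter}
Let $n=k=2$ and $\T_i=(z_i,z_i^2)$, and use the five labels of Theorem~\ref{thm2}. Put $(\mu_a,s_a^2)=(0,1),(1,1),(0,2)$ for $a=0,1,2$, and let
\[
z_1\sim\mathcal N(\mu_{u^1},s_{u^1}^2),\qquad z_2\,|\,z_1\sim\mathcal N(z_1+\mu_{u^2},s_{u^2}^2).
\]
The natural parameter vectors never vanish. The matrix $B_1$ has columns $(1,0)$ and $(0,1/4)$, and $B_2$ has columns $(1,0)$ and $(-z_1/2,1/4)$. So the block diagonal $4\times4$ variability matrix is invertible for every $z$. With any diffeomorphic decoder $g$ and Gaussian observation noise, the four assumptions of \cite[Theorem 1]{icm} hold.

Now set $\hat z=(z_1,z_1+z_2)$ and $\hat g(\hat z)=g(\hat z_1,\hat z_2-\hat z_1)$. Then
\[
\hat z_2\,|\,\hat z_1\sim\mathcal N(2\hat z_1+\mu_{u^2},s_{u^2}^2).
\]
This model has the same graph, the same sufficient statistics and the same law of $x$ for every label, yet $\hat z_2$ mixes both factors. The shear is the usual ambiguity of surrounding parents \cite{jin,liu}. It stays within the model class because translations are symmetries of the normal family.

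\end{document}
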